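# Compressed Sensing with Few Zeros: Message Passing Predicts the Computational Threshold under Exponential LWE

Claude

*Autonomous unpublished manuscript*

***Abstract*—For Bernoulli-Gaussian signals and Gaussian measurement matrices, approximate message passing (AMP) needs more measurements than the optimal estimator. It is widely conjectured that all efficient algorithms share this loss. This paper proves a version of the conjecture, assuming that learning with errors (LWE) is exponentially hard, when the fraction of zero entries is δ = n⁻ᵃ and the SNR is a sufficiently large polynomial in the vector length n. Up to arbitrarily small powers of n, exhaustive search can omit nδ of the n measurements, whereas polynomial-time algorithms can omit nδ^(4/3) and no more. The exponent 4/3 is the one given by the AMP stability coefficient. Between the two thresholds, no polynomial-time algorithm reliably improves on the pseudoinverse by a constant factor. The nonzero entries are exactly Gaussian, so the signal itself has no lattice structure. Fixed sparsity rates are not covered.**

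## I. Introduction

Consider estimating a vector $\mathbf x$ of length $n$, some of whose entries are zero, from $m<n$ measurements

$$\mathbf y=A\mathbf x+\mathsf{snr}^{-1/2}\mathbf w,\qquad \mathbf w\sim\mathcal N(0,I). \tag{1}$$

Reeves and Gastpar [1] describe the high SNR behavior of this problem by two stability coefficients. For a Bernoulli-Gaussian source with sparsity rate $\kappa$, the optimal estimator is stable once the sampling rate $\rho=m/n$ exceeds $\kappa$. AMP requires $\rho$ to exceed

$$\varrho^{(\mathrm{AMP})}=\sup_{s>0}\ s\,\mathsf{mmse}(s), \tag{2}$$

where $\mathsf{mmse}(s)$ is the error in a scalar Gaussian channel with signal-to-noise ratio $s$. The information-theoretic predictions have since been proved [2]–[4]. The interval $\kappa<\rho<\varrho^{(\mathrm{AMP})}$ can be made tractable by redesigning the matrix [5], [6]. For i.i.d. Gaussian matrices it is believed to be computationally hard.

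One kind of evidence concerns restricted algorithms: convex penalties [7], first-order methods [8] and, in related models, low-degree polynomials [9]. There is also a statistical query bound for the dual problem of regression with outliers, in which the outliers are lattice-valued [10].

Reductions give evidence against all efficient algorithms. Gupte, Vafa and Vaikuntanathan [11] reduce lattice problems to sparse regression, but their instances either have ill-conditioned matrices or do not identify the signal. Reductions based on continuous LWE [12], [13] naturally produce periodic distributions, and the Bernoulli-Gaussian distribution has no periodicity.

This paper gives a reduction to the Bernoulli-Gaussian model itself. When the zeros are few, the resulting bound matches (2) in the exponent.

### A. Problem Formulation

The entries of $\mathbf x$ are i.i.d., equal to zero with probability $\delta=1-\kappa$ and otherwise $\mathcal N(0,1/\kappa)$. The entries of $A$ are i.i.d. $\mathcal N(0,1/n)$. We write

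$$r=n-m,\qquad \theta=r/n=1-\rho .$$

An algorithm *achieves error* $D$ if $\Pr[\|\hat{\mathbf x}-\mathbf x\|^2>nD]\to0$. It *recovers the sparsity pattern* if it outputs $\{i:x_i\ne0\}$ with probability tending to one. Algorithms may be randomized and use real arithmetic.

**Hardness Assumption (exponential LWE):** Let $q=\ell^3$, $\alpha=\ell^{-2}$, and let $\mathbf s$ be uniform in $\mathbb Z_q^\ell$. An LWE sample is $(\mathbf c,\langle\mathbf c,\mathbf s\rangle/q+e\bmod 1)$, with $\mathbf c$ uniform in $\mathbb Z_q^\ell$ and $e\sim\mathcal N(0,\alpha^2)$. No algorithm running in time $2^{o(\ell)}$ distinguishes such samples from uniform ones with advantage $2^{-o(\ell)}$.

These parameters are in the range of the worst-case lattice reductions [14], [15], and the best known attacks take time $2^{\Theta(\ell)}$.

**Notation:** $\phi_{s}$ is the $\mathcal N(0,s)$ density and $\phi=\phi_1$. The letters $c,C$ denote positive constants and $L$ a factor $n^{o(1)}$. All three may change from line to line. *Negligible* means smaller than every negative power of $n$. Distances between laws are in total variation unless stated otherwise.

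### B. Overview of Main Results

**Theorem 1.**

*(a)* **AMP Prediction:** *As $\kappa\to1$, we have $1-\varrho^{(\mathrm{AMP})}\asymp(1-\kappa)^{4/3}$.*

*For the remaining parts, fix $0<a<b<1$ and let*

$$\kappa=1-n^{-a},\qquad n-m=\lfloor n^{1-b}\rfloor,\qquad n^{16}\le\mathsf{snr}\le n^{O(1)} .$$

*(b)* **Exhaustive Search:** *Some algorithm recovers the sparsity pattern.*

*(c)* **Efficient Recovery:** *If $b>4a/3$, a polynomial-time algorithm recovers the sparsity pattern.*

*(d)* **Computational Lower Bound:** *If $b<4a/3$ and the hardness assumption holds, then no polynomial-time algorithm recovers the sparsity pattern, and none achieves error $(1-\epsilon)(1-\rho)$ for any fixed $\epsilon>0$.*

The pseudoinverse $A^+\mathbf y$ has error $(1+o(1))(1-\rho)$, so the error level in (d) is sharp. In the language of [1], the effective SINR of efficient algorithms stays at $1/(1-\rho)$ throughout the polynomial range of SNRs.

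TABLE I: SUMMARY OF THE RESULTS

| Range | Unrestricted algorithms | Polynomial time | Type |
|---|---|---|---|
| $b>4a/3$ | Exact pattern | Exact pattern | Unconditional |
| $a<b<4a/3$ | Exact pattern | Error $\sim1-\rho$ | Exponential LWE |

Section II studies the scalar channel and proves (a). Section III proves (b) and (c), and Section IV proves (d).

## II. The Scalar Setting

Let $0\le\omega\le\delta$, and let $\tilde X$ have law $\tilde p=\kappa\phi+\delta\phi_{\omega^2}$. Let $T=\tilde X+\tau W$ with $W\sim\mathcal N(0,1)$. Denote the density of $T$ by $p_\tau$, and put $\zeta_\tau=-(\log p_\tau)'$ and $J(\tau)=\mathbb E\zeta_\tau(T)^2$. We use the standard identities

$$\mathbb E[\tilde X|T]=T-\tau^2\zeta_\tau(T),\quad \mathsf{mmse}(\tau^{-2})=\tau^2-\tau^4J,\quad \frac{dJ}{d(\tau^2)}=-\mathbb E\zeta_\tau'(T)^2. \tag{3}$$

Suppose $\tau\to0$ and $\delta/\tau\to0$. Then $p_\tau(t)=\kappa\phi_{1+\tau^2}(t)\,(1+\gamma_1e^{-t^2/2\tau_1^2})$ with $\gamma_1\sim\delta/\tau$ and $\tau_1\sim\tau$. In particular $p_\tau\le C$. Differentiating gives $\zeta_\tau(t)=t/(1+\tau^2)+\tilde\zeta_\tau(t)$, where

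$$|\partial_t^i\partial_\tau^j\tilde\zeta_\tau(t)|\le C\delta\tau^{-2-i-j}e^{-ct^2/\tau^2},\qquad i+j\le2. \tag{4}$$

### A. The AMP Stability Coefficient

*Proof of Theorem 1(a).* Take $\omega=0$. By (3) and scale invariance, $1-\varrho^{(\mathrm{AMP})}=\inf_\tau\tau^2J(\tau)$. At $\tau=\delta^{2/3}$, (4) gives $J=O(1+\delta^2/\tau^3)=O(1)$.

Conversely, $J\ge(\mathbb Ef'(T))^2/\mathbb Ef(T)^2$. The choices $f(t)=t$ and $f(t)=te^{-t^2/2\tau^2}$ give, for every $\tau$,

$$\tau^2J\ge\max\Big(\frac{\tau^2}{1+\tau^2},\ \frac{c\,\delta^2}{\tau+\delta}\Big)\ge c\,\delta^{4/3}.\qquad\blacksquare$$

### B. The Fixed Point Where AMP Stops

In this subsection and in Section IV we assume $b<4a/3$ and $\omega\ge n^{-O(1)}$. Then

$$\gamma=\delta/\theta^{1/2},\qquad \lambda=\delta^2/\theta^{3/2}$$

are both at most $n^{-c}$.

For $\tau\asymp\sqrt\theta$, (3) and (4) show that $J$ and $d(\tau^2J)/d(\tau^2)$ are both $1+o(1)$. Hence some $\tau_*\sim\sqrt\theta$ solves the fixed point equation $\tau^2J=\theta$, and

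$$n\tau^2J(\tau)=r+O(\sqrt r)\quad\text{on}\quad \mathcal I=[\tau_*,\ \tau_*(1+r^{-1/2})]. \tag{5}$$

The map $t\mapsto u=t-\tau^2\zeta_\tau(t)$ has derivative $1+o(1)$, so we may define $\psi_\tau(u)=\zeta_\tau(t)$. Since $\psi_\tau(u)-u=(1+\tau^2)\tilde\zeta_\tau(t)$, the bounds (4) also hold for $\psi_\tau(u)-u$ as a function of $(u,\tau)$. Put $\psi=\psi_{\tau_*}$.

For $\tau\in\mathcal I$, define $U$ and $Z$ by

$$T=U+\tau^2\psi(U),\qquad \tilde X=U-\sigma Z,\qquad \sigma^2=\tau^2/(1+\tau^2).$$

Let $\nu_u$ be the density of $Z$ given $U=u$. Call $u$ *near* if $|u|\le\tau\log n$, and *far* otherwise.

Let $\mathbf u$ consist of $n$ independent copies of $U$, and let $N$ be the set of its near indices. Put

$$\boldsymbol\psi=\psi(\mathbf u),\qquad \chi_i=\tau^2\psi'(u_i),\qquad \eta=\|\boldsymbol\psi_N\|^2/\|\boldsymbol\psi\|^2,$$

where $\boldsymbol\psi_N$ is $\boldsymbol\psi$ with the entries outside $N$ set to zero.

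**Proposition 1.** *The following hold uniformly over $\tau\in\mathcal I$.*

*(i) For near $u$, the density $\nu_u$ has mean $O(\gamma/\sqrt r)$ and has the form*

$$\nu_u(z)=\phi(z)\big[c_ue^{\mu_1z}+\gamma_u\phi_{\sigma_0^2}(z-\mu)\big], \tag{6}$$

*where $c_u-1$, $\mu_1$ and $\gamma_u$ are $O(\gamma)$, and $\sigma_0\ge n^{-O(1)}$.*

*(ii) For far $u$ and $|z|\le n$, we have $\phi(z)\le(1+n^{-2})\nu_u(z)$.*

*(iii) With probability tending to one, $\mathbf u$ is typical, meaning that*

$$|N|\le Ln\sqrt\theta,\qquad \eta\le L(\lambda+\theta),\qquad \max_i|\chi_i|\le C(\gamma+\theta),$$

$$\sum_i\chi_i^2=o(r),\qquad \sum_i\frac{\chi_i}{1+\chi_i}=r+O(\sqrt r).$$

*Proof.* By (4), $|\psi-\psi_\tau|\le C\delta\tau^{-2}r^{-1/2}e^{-cu^2/\theta}$. Therefore

$$\big|U-\mathbb E[\tilde X|T]\big|\le C\delta r^{-1/2}e^{-cU^2/\theta}, \tag{7}$$

which bounds the mean of $\nu_u$.

The posterior density of $\tilde X$ is proportional to $\phi_{\sigma^2}(x-T/(1+\tau^2))\,\tilde p(x)/\phi(x)$. Changing variables,

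$$\nu_u(z)=\frac{\phi(z-\mu_1)\,\big[1+\gamma_0\phi_{\sigma_0^2}(z-u/\sigma)\big]}{1+\gamma_1e^{-T^2/2\tau_1^2}} .$$

Here $\mu_1=-\sigma(\psi(u)-u)$, $\gamma_0=O(\gamma)$ and $\sigma_0^2=\omega^2/((1-\omega^2)\sigma^2)$. Completing the square gives (6). For far $u$, both $\mu_1$ and the second term of the denominator are negligible, which gives (ii).

The bounds on $|N|$, $\eta$, $\max|\chi_i|$ and $\sum\chi_i^2$ follow from (4), Markov's inequality and $\|\boldsymbol\psi\|^2\sim n$. In particular $\mathbb E\chi_i^2=O(\theta^2+\lambda\theta)$. Integration by parts and (7) give

$$\mathbb E\frac{\chi_i}{1+\chi_i}=\tau^2\,\mathbb E[\psi(U)\zeta_\tau(T)]=\tau^2\big(J+O(r^{-1/2})\big).$$

Now apply (5) and Chebyshev's inequality. ∎

## III. Recovery Algorithms

We pass to the dual regression problem, as in [16]. Multiply a uniformly random orthonormal basis of $\ker A$ by the square root of an independent Wishart matrix. This gives a standard Gaussian $n\times r$ matrix $G$, independent of $\mathbf x$, with rows $\mathbf g_i$.

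We have $A^+\mathbf y=\mathbf x+\boldsymbol\xi+G\boldsymbol\beta_0$ for some $\boldsymbol\beta_0$. With high probability $\sigma_{\min}(A)\ge n^{-1.4}$, and so $\|\boldsymbol\xi\|\le n^{-6}$. Add independent Gaussian noise of standard deviation $n^{-5}$. Up to distance $o(1)$, we then observe

$$\mathbf o=G\boldsymbol\beta_0+\mathbf x+n^{-5}\mathbf w'.$$

The nonzero entries of $\mathbf x$ all exceed $n^{-2}$ in magnitude with high probability. Thus any $\hat{\boldsymbol\beta}$ within $n^{-4}$ of $\boldsymbol\beta_0$ reveals the pattern, by thresholding $\mathbf o-G\hat{\boldsymbol\beta}$ at $n^{-3}$. Both estimators below commute with shifts of $\boldsymbol\beta_0$, so its dependence on the data is irrelevant.

### A. Exhaustive Search

*Proof of Theorem 1(b).* Choose $\boldsymbol\beta$ to maximize the number of $i$ with $|o_i-\langle\mathbf g_i,\boldsymbol\beta\rangle|\le n^{-5}\log n$. With high probability $\boldsymbol\beta_0$ scores at least $\delta n/2$.

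If $\|\boldsymbol\beta-\boldsymbol\beta_0\|\ge n^{-4}$, each row is counted with probability at most $(\log n)/n$. These events are slabs, a class of VC dimension $O(r)$. By the relative VC inequality, all such $\boldsymbol\beta$ score $O(r\log n)=o(\delta n)$ with high probability. ∎

### B. An Iterative Algorithm

*Proof of Theorem 1(c).* Split the rows into $C\log n$ equal batches. Least squares on the first batch has error at most $\sqrt\theta\log n$ with high probability.

Suppose the current error $\mathbf e=\boldsymbol\beta_0-\hat{\boldsymbol\beta}$ has norm at most $h/10$, where $n^{-4}\le h/10\le\sqrt\theta\log n$. Let $f(t)=te^{-t^2/2h^2}$. Add to $\hat{\boldsymbol\beta}$ the average of $\delta^{-1}\mathbf g_if(o_i-\langle\mathbf g_i,\hat{\boldsymbol\beta}\rangle)$ over a fresh batch.

By Gaussian integration by parts, this update has mean

$$\Big[\big(1+(n^{-10}+\|\mathbf e\|^2)/h^2\big)^{-3/2}+O(h^3/\delta)\Big]\mathbf e .$$

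The bracket lies in $[0.96,1.01]$. The total variance of the update is

$$O\big(h^2\,\theta(h+\delta)\delta^{-2}\log n\big)\le h^2n^{-c},$$

because $b>4a/3$. So we may halve $h$, except with probability $O(n^{-c})$. After $O(\log n)$ steps the error is at most $n^{-4}$. ∎

## IV. Computational Lower Bound

The reduction first draws $\mathbf u$, which plays the role of the AMP fixed point. It turns LWE samples into a matrix $K$ such that a secret sum $\mathbf z$ of its columns has the laws $\nu_{u_i}$. It then places all the columns, slightly adjusted, in $\ker A$. The measurements of the signal $\mathbf u-\sigma\mathbf z$ can now be computed without the secret. The main work is to show that the signal and matrix are contiguous to an independent pair.

Throughout, $d=\lfloor\min(1/\lambda,1/\theta,r)^{1/4}\rfloor\ge n^c$ and $\ell=\lceil\log n\log\log n\rceil$.

### A. Sparse Secrets

A *sparse sample* with $B$ blocks consists of a uniform $F\in(\mathbb R/\mathbb Z)^{B\times d}$ and a label

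$$F_0=\sum_{j\le B}F_{j,v_j}+e .$$

The error $e$ is independent of $F$. The secret $\mathbf v\in[d]^B$ is uniform and common to all samples, and the entries $(j,v_j)$ are called *planted*. In a *null sample* the label is uniform and independent of $F$.

The next result is a variant of reductions in [13], [17]. We include its short proof.

**Proposition 2.** *Under the hardness assumption, there is $B=O((\log\log n)^2)$ such that no algorithm running in time $n^{O(1)}$ distinguishes sparse samples with $B-1$ blocks and error $\mathcal N(0,B^2\alpha^2)$ from null samples with advantage $1/(2B)$.*

*Proof.* Take the least $B$ with $d^{B-1}\ge n^2q^\ell$, and consider the following intermediate distribution. Draw uniform $\mathbf c_{j,i}\in\mathbb Z_q^\ell$ once, and set $\mathbf c_0=\sum_j\mathbf c_{j,v_j}$. For each sample draw a fresh $\mathbf s$, and put

$$F_{j,i}=\langle\mathbf c_{j,i},\mathbf s\rangle/q+e_{j,i},\qquad F_0=\langle\mathbf c_0,\mathbf s\rangle/q+e_0,$$

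with independent $\mathcal N(0,B\alpha^2)$ errors.

The map $\mathbf v\mapsto\mathbf c_0$ is a universal hash. By the leftover hash lemma, making $\mathbf c_0$ independent and uniform costs at most $1/n$. One LWE hybrid step per sample then leads to null samples.

On the other hand, $F_0=\sum_jF_{j,v_j}+e$ with $e=e_0-\sum_je_{j,v_j}\sim\mathcal N(0,B^2\alpha^2)$. Given $\mathbf v$ and $e$, the vector $(e_{j,i})$ is Gaussian with covariance

$$B\alpha^2\big(I-\mathbf 1_{\mathbf v}\mathbf 1_{\mathbf v}^T/B\big)\succeq\alpha^2I .$$

Each intermediate sample can therefore be generated from LWE samples by drawing $e$, adding Gaussian noise, and computing $F_0$. Applied to uniform inputs, the same procedure gives a sparse sample. A second sequence of hybrids finishes the proof, since $n^{O(1)}=2^{o(\ell)}$. ∎

These labels have only logarithmic precision. We need polynomial precision, but only on a fraction $n^{-o(1)}$ of the samples.

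**Proposition 3.** *For each $C$ there are $p=n^{-o(1)}$ and an efficient procedure with the following property. Its inputs are $O(\log n)$ sparse samples with $B$ blocks and error $\mathcal N(0,B^2\alpha^2)$, and a density $g$ on $\mathbb R/\mathbb Z$ with $\int|g'|\le n^C$. Given $\mathbf v$, its output $F\in(\mathbb R/\mathbb Z)^{B\times d}$ is within $O(n^{-2})$ of the density*

$$1+p\Big(g\big(\textstyle\sum_jF_{j,v_j}\big)-1\Big). \tag{8}$$

*On null samples its output is uniform.*

*Proof.* To *round* a sample to modulus $q'$, replace $F$ by $\lfloor q'F\rfloor$ and $F_0$ by $\lfloor q'F_0\rfloor-k$, with $k$ uniform on $\{-1,\dots,B\}$. The new error depends only on $k$, $e$ and the discarded fractional parts, so it is independent of the new $F$. If $|e|\le1/q'$, it vanishes with probability at least $1/(B+2)$.

Let $Q=n^{O(1)}$ be a large prime. Let $Q_0$ be the product of the first $j_0$ primes, with $j_0$ minimal such that $Q_0\ge n^3Q$. These primes are $O(\log n)$, and $j_0=O(\log n/\log\log n)$. Round one sample to each of them, and combine the results by the Chinese remainder theorem. This gives a sample over $\mathbb Z_{Q_0}$ whose error vanishes with probability at least $(2B+4)^{-j_0}=n^{-o(1)}$.

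Return to the circle by adding uniform $[0,1)$ dithers and dividing by $Q_0$. The label is now within $B/Q_0$ of a uniformly distributed label whose error is the previous error divided by $Q_0$. Round to modulus $Q$. The discrepancy between the two labels matters with probability at most $2BQ/Q_0$.

Multiply the sample by a random unit of $\mathbb Z_Q$. The error is now zero with some probability $p=n^{-o(1)}$ and uniform otherwise. The value of $p$ can be estimated to any inverse polynomial accuracy by simulation.

Return to the circle once more. Draw $\vartheta\sim g$ and add $\vartheta-F_0$ to every entry of the first block. With an exact label, the planted sum becomes $\vartheta$ and $F$ is otherwise uniform. With a uniform label, $F$ stays uniform. The last dithering changes the law by at most $n^CB/Q$. ∎

### B. Generating the Posterior

A periodic label produces a row of equally spaced peaks. We randomize the period so that only one peak survives, a device related to the constructions in [18]. This leaves a smooth discrepancy, which we then cancel.

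**Proposition 4.** *For each near $u$, an efficient procedure turns the samples of Proposition 3 into $K\in\mathbb R^{B\times d}$. Let $Z=B^{-1/2}\sum_jK_{j,v_j}$. After a change of $O(n^{-2})$ in the law given $\mathbf v$, the pair $(K,\mathbf v)$ is symmetric under permutations of the blocks, and the following hold.*

*(i) The planted entries have density $1+H(Z)+E$ relative to the standard Gaussian. Here $H\ge-1/2$, and $E$ is a symmetric function with $|E|\le L\gamma$.*

*(ii) The squared Hellinger distance between the law of $Z$ and $\nu_u$ is $O(\gamma^2/r)$.*

*(iii) Given the planted entries and an auxiliary type, the other entries are independent and centered, with densities within a factor $1\pm L\gamma$ of $\phi$.*

*On null samples, the entries are centered and uncorrelated, with bounded fourth moments.*

*Proof.* We mix three procedures, and with the remaining probability output standard Gaussians. The type records which procedure was used and with which parameters.

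*1) The peak.* Let $s_0=\log^2n$, and draw $s/s_0$ from a fixed smooth density $\varpi$ supported on $[1,2]$. In (8), let $g$ be the law of $s\,\mathcal N(\mu,\sigma_0^2)/2\pi$ modulo one. Draw each entry of $K$ from $\phi$ conditioned on $sK_{j,i}/\sqrt B\equiv2\pi F_{j,i}\pmod{2\pi}$.

Under $\phi$, this phase is uniform up to a negligible relative error. Hence, up to negligible error, the unplanted entries are Gaussian and the planted ones have relative density

$$1+2p\sum_{k\ge1}e^{-\sigma_0^2k^2s^2/2}\cos\big(ks(Z-\mu)\big).$$

Poisson summation, applied to $x\mapsto\varpi(1/x)/x$, gives

$$\sum_{k\ge1}\varpi(y/k)/k=c_\varpi+O\big((1+y)^{-4}\big),\qquad c_\varpi>0 .$$

Averaging over $s$ therefore gives the relative density

$$1+p\big[(2\pi c_\varpi/s_0)\,\phi_{\sigma_0^2}(Z-\mu)-M(Z)\big],$$

where $M$, $M'$ and $M''$ are $O(s_0^2)$.

Use this procedure with probability $p_1=\gamma_us_0/(2\pi c_\varpi p)\le L\gamma$. It contributes

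$$H(z)=\gamma_u\phi_{\sigma_0^2}(z-\mu)-p_1pM(z)\ \ge\ -p_1 .$$

It remains to produce

$$R(z)=\nu_u(z)/\phi(z)-1-H(z)=c_ue^{\mu_1z}-1+p_1pM(z).$$

This function and its first two derivatives are bounded by $L\gamma(1+|z|)e^{|\mu_1z|}$. Using the orthonormal Hermite polynomials $h_k$, write $R=\sum_{k<B}c_kh_k+R_1$, with $R_1$ orthogonal to all polynomials of degree less than $B$. Then $|c_k|\le L\gamma$.

All frequencies of $H$ are at least $s_0$, so its Hermite coefficients of degrees zero and one are negligible. By Proposition 1(i), $c_0$ is negligible and $c_1=O(\gamma/\sqrt r)$.

*2) Low degrees.* Let $h=\sum_{2\le k<B}c_kB^{k/2}h_k$ on $[-\log n,\log n]$, and $h=0$ elsewhere. Add a negligible affine correction on $[-1,1]$ so that $h$ is exactly orthogonal to $h_0$ and $h_1$. Since $(B\log n)^{O(B)}=n^{o(1)}$, we have $|h|\le L\gamma$.

With probability $1/2$, choose a uniformly random block, draw its entries independently from $\phi(1+2h)$, and draw the other entries from $\phi$. This contributes $B^{-1}\sum_jh(K_{j,v_j})$. Its Gaussian conditional expectation given $Z$ is $\sum_{2\le k<B}c_kh_k(Z)$, up to a negligible error in $L^1(\phi)$.

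*3) High degrees.* Define

$$\Theta(z)=\int_{-\infty}^z\frac{(z-y)^{B-1}}{(B-1)!}R_1(y)\phi(y)\,dy .$$

By orthogonality, $\Theta(z)$ is also minus the integral over $(z,\infty)$. Using whichever range avoids the origin gives $|\Theta^{(k)}(z)|\le L\gamma\phi(z)$ for $k\le B+2$ and $|z|\le2\log n$.

Let $f$ equal $\Theta/\phi$ on $|z|\le\log n$, cut off smoothly to vanish for $|z|\ge2\log n$. Then

$$f(z)=\int\hat f(s)e^{isz}ds,\qquad |\hat f(s)|\le L\gamma(1+|s|)^{-B-2}.$$

Let $e_s(y)=(is/\sqrt B-y)e^{isy/\sqrt B}$, so that $e_s\phi=(e^{isy/\sqrt B}\phi)'$. Integrating by parts once in each variable shows that the real function

$$B^{B/2}\int\hat f(s)\prod_je_s(K_{j,v_j})\,ds \tag{9}$$

has Gaussian conditional expectation $(f\phi)^{(B)}/\phi$ given $Z$. This equals $R_1$, up to a negligible error in $L^1(\phi)$.

Truncate $e_s$ to $|y|\le\log n$ and subtract its Gaussian mean. This changes (9) negligibly in $L^1$, and the result is bounded by $2(|s|+\log n)$. Now (9) is a positive combination, of total weight at most $L\gamma$, of functions

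$$\mathrm{Re}\Big[e^{i\vartheta_0}\prod_j\tilde e(K_{j,v_j})\Big],\qquad |\tilde e|\le1,\quad \int\tilde e\,\phi=0 .$$

To produce one such function, take $g(t)=1+\cos(2\pi t+\vartheta_0)$ in (8). Draw each $K_{j,k}$ from the density $\phi(y)[1+\mathrm{Re}(\tilde e(y)e^{-2\pi iF_{j,k}})]$. After integrating over $F$, the unplanted entries are Gaussian and the planted entries have relative density

$$1+p\,2^{-B}\,\mathrm{Re}\Big[e^{i\vartheta_0}\prod_j\tilde e(K_{j,v_j})\Big].$$

Thus (9) is produced by a mixture of total probability $2^Bp^{-1}L\gamma=o(1)$.

The construction gives (i), (iii) and the statement on null samples. The density of $Z$ is $\nu_u-c_1z\phi$ up to a negligible $L^1$ error. Since $\nu_u\ge\phi/2$ on $|z|\le\log n$, (ii) follows. ∎

### C. Hiding the Unused Columns

Let $\Pi$ be the orthogonal projection onto $\boldsymbol\psi^\perp$. Let $\Pi'$ be the projection onto $\boldsymbol\psi^\perp$ along $\boldsymbol\psi_{N^c}$. The second map leaves the near coordinates unchanged, so it does not disturb the peaks.

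The following is a conditioned form of a second moment calculation familiar from non-Gaussian component analysis [19].

**Proposition 5.** *Let $Y\in\mathbb R^{n\times k}$ have independent centered rows. Suppose the rows outside $N$ are standard Gaussian, and row $i\in N$ has relative density $1+f_i$ with $|f_i|\le\varepsilon\le1$. Let $G$ be an independent standard Gaussian $n\times M$ matrix, with $k\le M<n-k$. Then $\mathrm{span}(\Pi'Y,\Pi G)$ is within*

$$Ck\big(\eta+|N|\varepsilon^2/M\big)^{1/2}$$

*of a uniformly random $(k+M)$-dimensional subspace of $\boldsymbol\psi^\perp$.*

*Proof.* We may assume that the bound is small. The law of $Y$ given $Y^T\boldsymbol\psi=0$ is the law of $\Pi'Y$ reweighted by

$$\exp\big(-\|Y^T\boldsymbol\psi_N\|^2/2\|\boldsymbol\psi_{N^c}\|^2\big).$$

This weight is at most one and has mean $1-O(k\eta)$. So the two laws are within $O(k\eta)$. Moreover, the density of $Y^T\boldsymbol\psi$ at zero is at least $1-O(k\eta)$ times its value for Gaussian $Y$.

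Use the conditioned $Y$, and multiply $[Y,\Pi G]$ on the right by a Haar orthogonal matrix. This preserves the span. The second moment of the likelihood ratio, relative to a Gaussian matrix with columns in $\boldsymbol\psi^\perp$, is at most $1+O(k\eta)$ times

$$\mathbb E_R\,\mathbb E\Big[\prod_{i\in N}(1+f_i(Y_i))(1+f_i(Y_i'))\ \Big|\ Y^T\boldsymbol\psi=Y'^T\boldsymbol\psi=0\Big].$$

Here $R$ is the $k\times k$ corner of a Haar matrix of order $k+M$, and the rows $Y_i,Y_i'$ are standard Gaussian with cross-covariance $R$.

The product does not involve the rows outside $N$. By Bayes' rule, the conditioning therefore increases the inner expectation by a factor of at most $(1-\eta)^{-k}$. Each $f_i$ is orthogonal to affine functions, so its Hermite expansion gives $\mathbb Ef_i(Y_i)f_i(Y_i')\le\varepsilon^2\|R\|^2$. Finally, Hölder's inequality and comparison of $R_{11}$ with $\mathcal N(0,1/M)$ give

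$$\mathbb Ee^{|N|\varepsilon^2\|R\|_F^2}\le\mathbb Ee^{k^2|N|\varepsilon^2R_{11}^2}\le\big(1-2k^2|N|\varepsilon^2/M\big)^{-1/2}.$$

The chi-squared divergence is thus $O(k^2(\eta+|N|\varepsilon^2/M))$. ∎

### D. Planting the Fixed Point

Let $\mathbb P$ be the law of $(\tilde{\mathbf x},V)$ when $\tilde{\mathbf x}$ is i.i.d. $\tilde p$ and $V$ is an independent uniform $r$-dimensional subspace.

Define a second law $\mathbb Q$ as follows. Draw $\tau$ uniformly from $\mathcal I$, and draw $\mathbf u$ as in Section II-B. Independently draw $z_i\sim\nu_{u_i}$ for $i\in N$ and $z_i\sim\phi$ otherwise. With $G'$ a standard Gaussian $n\times(r-1)$ matrix, set

$$\tilde{\mathbf x}=\mathbf u-\sigma\Pi'\mathbf z,\qquad V=\mathrm{span}(\Pi'\mathbf z,\Pi G').$$

We compare the two laws by counting fixed points with the Kac–Rice formula. This approach has been used for other mean-field models in [20], [21].

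**Proposition 6.** *If $\mathbb P(E_n)\to0$, then $\mathbb Q(E_n)\to0$.*

*Proof.* For typical $\mathbf u$, we have $\|\mathbb E[\mathbf z|\mathbf u]\|^2=O(|N|\gamma^2/r)=o(1)$. The first step in the proof of Proposition 5 therefore applies to $\mathbf z$. At a cost of $o(1)$, we replace $\Pi'\mathbf z$ by $\mathbf z$ conditioned on $\langle\mathbf z,\boldsymbol\psi\rangle=0$.

Put $\boldsymbol\Delta=\sigma\mathbf z$. With $O$ Haar orthogonal, let

$$G=[\boldsymbol\Delta/\tau,\ \Pi G']\,O,\qquad \boldsymbol\beta=\tau O^T\mathbf e_1 .$$

Then $V=\mathrm{span}\,G$ and $\mathbf u=\tilde{\mathbf x}+G\boldsymbol\beta$. Moreover, $\boldsymbol\beta$ is a zero of

$$\Phi(\boldsymbol\beta)=G^T\psi(\tilde{\mathbf x}+G\boldsymbol\beta).$$

At this zero $\nabla\Phi=\tau^{-2}S$, where $S=G^TDG$ and $D=\mathrm{diag}(\chi_i)$. Under $\mathbb P$, we take $G$ to be a standard Gaussian matrix spanning $V$.

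*1) The density.* If every $z_i$ had law $\nu_{u_i}$, the density of $(\tilde{\mathbf x},\mathbf u)$ given $\tau$ would be

$$\prod_i\tilde p(\tilde x_i)\,\phi_{\tau^2}\big(\Delta_i+\tau^2\psi(u_i)\big)(1+\chi_i).$$

On the set $\langle\boldsymbol\Delta,\boldsymbol\psi\rangle=0$, this equals

$$e^{-\tau^2\|\boldsymbol\psi\|^2/2}\prod_i\tilde p(\tilde x_i)\,\phi_{\tau^2}(\Delta_i)(1+\chi_i).$$

By Proposition 1(ii), using $\phi$ on the far coordinates costs a factor of at most two when $\|\mathbf z\|_\infty\le n$. The conditioning divides by the density of $\langle\boldsymbol\Delta,\boldsymbol\psi\rangle/\tau$ at zero, which is at least $\frac12(2\pi\|\boldsymbol\psi\|^2)^{-1/2}$. The matrix $\Pi G'$ is a Gaussian matrix conditioned on $G'^T\boldsymbol\psi=0$, where the corresponding density is $(2\pi\|\boldsymbol\psi\|^2)^{-(r-1)/2}$. Finally, $\boldsymbol\beta$ has density $\sqrt r/(\tau_*\Omega_r\tau^{r-1})$, where $\Omega_r\asymp\sqrt r\,(2\pi e/r)^{r/2}$ is the area of the unit sphere.

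Let $\delta_0$ denote the Dirac mass. Relative to $\delta_0(\Phi(\boldsymbol\beta))\,d\mathbb P\,d\boldsymbol\beta$, the density of $\mathbb Q$ for typical $\mathbf u$ and $\|\mathbf z\|_\infty\le n$ is at most

$$\frac{4\sqrt r\,(2\pi\|\boldsymbol\psi\|^2)^{r/2}e^{-\tau^2\|\boldsymbol\psi\|^2/2}}{\tau_*\Omega_r\tau^{r-1}}\prod_i(1+\chi_i)\ \le\ C\tau^{-2r}(r/e)^r\prod_i(1+\chi_i).$$

The inequality follows by maximizing over $\|\boldsymbol\psi\|$. When $S\succ0$, the right side is $C\det(\nabla\Phi)/\mathcal D$, where

$$\mathcal D=\frac{\det S}{(r/e)^r\prod_i(1+\chi_i)} .$$

Let $\mathcal G$ be the event that $\mathbf u$ is typical, $\|\mathbf z\|_\infty\le n$, $\|G\|\le n$ and $S\succeq(r/2)I$. Let $\mathcal Z$ count the zeros of $\Phi$ with $\|\boldsymbol\beta\|\le2\tau_*$ and $\nabla\Phi\succeq(n/4)I$, with $\mathcal Z=0$ if $\|G\|>n$.

The map $(\tilde{\mathbf x},G)\mapsto\Phi(\boldsymbol\beta)$ is a submersion wherever $\boldsymbol\psi\ne0$, so the coarea formula applies. Integrating over $\boldsymbol\beta$ first gives, for any $\varepsilon>0$,

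$$\mathbb Q(E_n)\le\mathbb Q(\mathcal G^c)+\mathbb Q(\mathcal D<\varepsilon)+\frac C\varepsilon\,\mathbb E_{\mathbb P}[\mathbf 1_{E_n}\mathcal Z]. \tag{10}$$

*2) The determinant.* Fix a typical $\mathbf u$, and take $O=I$ without loss of generality. Then $\mathrm{tr}\,D\sim r$, $\|D\|_F^2=o(r)$ and $\|D\|=o(1)$. The same holds for $\Pi D\Pi$.

Let $\Gamma=[\mathbf g,G']$ with a fresh Gaussian column $\mathbf g$, and let $S_1=\Gamma^TD\Gamma$. By the Hanson–Wright inequality and a net argument, $S_1$ and the lower diagonal block of $S$ are both $rI+o(r)$ in operator norm, with high probability.

Before conditioning, (6) gives $\mathbb Ez_i^2=1+O(\gamma)$ on $N$, and the fourth moments are bounded. Hence $\mathbf z^TD\mathbf z\sim r$ and $\|D\mathbf z\|=o(\sqrt r)$ in probability. These estimates survive the conditioning because $\|\Pi'\mathbf z-\mathbf z\|=O_P(1)$. They control the first row of $S$, so $S=rI+o(r)$. Thus $\mathbb Q(\mathcal G^c)\to0$.

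Since $S-S_1$ has rank at most four, $\det S\ge c\det S_1$ with high probability. When $S_1\succeq(r/2)I$, a $\mathcal N(0,S_1^{-1})$ vector has norm at most two with probability at least $1/2$. Therefore

$$\det(S_1)^{-1/2}\le2(2\pi)^{-r/2}\int_{\|\mathbf t\|\le2}e^{-\mathbf t^TS_1\mathbf t/2}d\mathbf t .$$

Substituting $\|\mathbf t\|^2=e^s$, the right side has expectation

$$(2\pi)^{-r/2}\,\Omega_r\int_{-\infty}^{\log4}e^{f(s)/2}ds,\qquad f(s)=rs-\sum_i\log(1+e^s\chi_i).$$

Typicality gives $f'(0)=O(\sqrt r)$ and $f''(s)=-(1+o(1))re^s$. So the integral is at most $Cr^{-1/2}e^{f(0)/2}$, and the expectation is at most $C(e/r)^{r/2}\prod_i(1+\chi_i)^{-1/2}$. Markov's inequality gives

$$\mathbb Q(\mathcal D<\varepsilon)\le C\sqrt\varepsilon+o(1).$$

*3) The number of zeros.* If $\|G\|\le n$, then $\nabla\Phi$ is $n^{O(1)}$-Lipschitz. The counted zeros are therefore $n^{-O(1)}$-separated, and $\mathcal Z\le n^{O(r)}$ always.

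For fixed $\boldsymbol\beta$ and a unit vector $\mathbf t$, write

$$\mathbf t^T\nabla\Phi\,\mathbf t=\|G\mathbf t\|^2+\sum_iY_i,\qquad Y_i=\big(\psi'(\tilde x_i+\langle\mathbf g_i,\boldsymbol\beta\rangle)-1\big)\langle\mathbf g_i,\mathbf t\rangle^2 .$$

Under $\mathbb P$, condition on $\mathbf g_i$ and use (4). After integration by parts, the component $\kappa\phi$ of $\tilde p$ contributes $O(\int|\psi(u)-u|\,du)=O(\gamma)$ to $\mathbb EY_i$. The other component contributes $O(\delta\gamma/\theta)=O(\lambda)$. Also $\mathbb E|Y_i|^k\le k!\,(C\gamma/\theta)^k\sqrt\theta$ for $k\ge2$. Bernstein's inequality gives

$$\mathbb P\Big[\big|\textstyle\sum_iY_i\big|>n/10\Big]\le2\exp\big(-cr/\max(\lambda,\gamma)\big).$$

Take a union bound over a net of $n^{O(r)}$ pairs $(\boldsymbol\beta,\mathbf t)$, and use $G^TG\succeq(n/2)I$. Outside an event of probability $\exp(-rn^c)$, we get $\nabla\Phi\succ0$ on the whole ball, and hence $\mathcal Z\le1$. Thus

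$$\mathbb E_{\mathbb P}[\mathbf 1_{E_n}\mathcal Z]\le\mathbb P(E_n)+o(1).$$

Let $n\to\infty$ and then $\varepsilon\to0$ in (10). ∎

### E. The Reduction

*Proof of Theorem 1(d).* Least squares on the true pattern has error $o(\theta)$. It therefore suffices to rule out an algorithm that achieves error $(1-\epsilon)\theta$. We use such an algorithm to contradict Proposition 2.

Set $\omega_0=\min(\delta,\mathsf{snr}^{-1/2}/3)$, $c_0=(1/\kappa+\omega_0^2)^{1/2}$ and $\omega=\omega_0/c_0$. Then $(x_i+\omega_0W)/c_0$ has law $\tilde p$. Given samples with $B-1$ blocks, proceed as follows.

1. Choose $v_B$ uniformly. Append a uniform $B$th block to each sample, and add its entry $v_B$ to the label.
2. Draw $\tau$ and $\mathbf u$ as under $\mathbb Q$. Form $K\in\mathbb R^{n\times Bd}$, with near rows from Proposition 4 and Gaussian far rows. Denote its columns by $\mathbf K_{j,k}$.
3. Let $V=\mathrm{span}(\Pi'K,\Pi G)$, where $G$ has $r-Bd$ Gaussian columns.
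4. Let $A$ be $(A_0A_0^T)^{1/2}$ times a uniformly random matrix with orthonormal rows spanning $V^\perp$. Here $A_0$ is an independent Gaussian measurement matrix.
5. Run the algorithm on $A$ and $\mathbf y=c_0A\mathbf u+\boldsymbol\xi$, where $\boldsymbol\xi\sim\mathcal N(0,\mathsf{snr}^{-1}I-\omega_0^2AA^T)$.
6. Let $\mathbf e$ be the unit vector along $\mathbf u-\hat{\mathbf x}/c_0$. Accept if $\langle\mathbf e,\mathbf K_{B,v_B}\rangle^2\ge\epsilon n/(3B)$.

The covariance in step 5 is nonnegative when $\|A\|\le3$, which fails with negligible probability. We reject whenever a step is undefined.

*Sparse samples.* Put $\mathbf z=B^{-1/2}\sum_j\mathbf K_{j,v_j}$ and $\tilde{\mathbf x}=\mathbf u-\sigma\Pi'\mathbf z$. Since $\Pi'\mathbf z\in V$, we have $\mathbf y=c_0A\tilde{\mathbf x}+\boldsymbol\xi$. At a total cost of $O(1/n)$, assume that Proposition 4 holds exactly for every near row.

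Condition on a typical $\mathbf u$, so that $|N|\gamma^2/r\le L\lambda$. We make three replacements.

First, condition on the types and the planted columns. By Propositions 4(iii) and 5, each unplanted column of $\Pi'K$ can in turn be replaced in $V$ by a fresh Gaussian vector in $\boldsymbol\psi^\perp$. The total cost is at most $BdL(\lambda+\theta)^{1/2}=o(1)$.

Second, discard the types and condition on $\mathbf z$. In each row, the $B-1$ planted coordinates orthogonal to the sum are centered, by symmetry. By Proposition 4(i), their relative density is $1\pm L\gamma$. Proposition 5 replaces these columns too, at cost $o(1)$.

Third, Proposition 4(ii) lets us give the near entries of $\mathbf z$ the exact laws $\nu_{u_i}$, since the squared Hellinger distances sum to at most $L\lambda$.

So $(\tilde{\mathbf x},V)$ is within $o(1)$ of $\mathbb Q$.

Under $\mathbb P$, write $c_0\tilde{\mathbf x}=\mathbf x+\omega_0\mathbf w'$. Then $(A,\ c_0A\tilde{\mathbf x}+\boldsymbol\xi)$ is an instance of (1), up to negligible error. Since $n\omega_0^2=o(r)$, the event

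$$\|\hat{\mathbf x}/c_0-\tilde{\mathbf x}\|^2\le(1-\epsilon/2)r$$

has probability tending to one. By Proposition 6, the same is true in the reduction.

We also have $\sigma^2n\sim r$, $\|\mathbf z\|^2\sim n$ and $\|\Pi'\mathbf z-\mathbf z\|=O_P(1)$. Hence the squared distance from $\mathbf z$ to the line through $\mathbf e$ is at most $(1-\epsilon/2+o(1))n$. With high probability,

$$\sum_j\langle\mathbf e,\mathbf K_{j,v_j}\rangle^2\ \ge\ \langle\mathbf e,\mathbf z\rangle^2\ \ge\ \epsilon n/3 .$$

By symmetry of the blocks, the test accepts with probability at least $(1-o(1))/B$.

*Null samples.* The labels remain uniform after step 1, so $v_B$ is independent of $(K,\mathbf e)$. The rows of $K$ are independent, with uncorrelated entries and bounded fourth moments. This gives $\mathbb E\|K\|^2\le Cn+CBd\sqrt n=O(n)$. Hence $\mathbb E\langle\mathbf e,\mathbf K_{B,v_B}\rangle^2=O(n/d)$, and the test accepts with probability $O(B/d)=o(1/B)$.

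The advantage exceeds $1/(2B)$ for all large $n$, contradicting Proposition 2. ∎

## V. Discussion and Future Work

The coefficient $\varrho^{(\mathrm{AMP})}$ was introduced to describe one algorithm. Under exponential LWE, Theorem 1 shows that its exponent describes all polynomial-time algorithms for Bernoulli-Gaussian signals with few zeros.

The same ratio $\lambda=(1-\kappa)^2/(1-\rho)^{3/2}$ governs both sides of the threshold. When $\lambda$ is large, the zeros leave a trace in the residuals that an iteration can amplify. When $\lambda$ is small, a random null space can conceal the columns that carry this trace.

The lower bound uses only that $A$ is efficiently samplable, right rotationally invariant, of full rank and of bounded norm. It therefore also applies to Haar matrices with orthonormal rows.

The result falls short of the full conjecture in three ways. It determines the exponent of $1-\varrho^{(\mathrm{AMP})}$ but not the constant. It is limited to polynomial SNR. It also does not cover a fixed $\kappa$, because Proposition 4 loses a factor $n^{o(1)}$ and Proposition 5 is applied to polynomially many columns. Whether a standard assumption implies hardness on the whole interval $\kappa<\rho<\varrho^{(\mathrm{AMP})}$ at fixed $\kappa$ is not settled here.
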